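# Learned ICTV and TGV² denoising can each beat the other by a power of the resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare infimal-convolution total variation (ICTV) and second-order total generalised variation (TGV²) as denoisers whose weights are learned by bilevel optimisation with the least squares cost. The two regularisers are shown to be equivalent, with a constant independent of the weights and of the resolution. Their learned errors are not. For a fixed piecewise affine image, sampled on an $\ell\times\ell$ grid and corrupted by Gaussian noise, learned ICTV has mean squared error $\ell^{-6/5}$, whereas no choice of weights brings TGV² below $\ell^{-8/7}$. For a second image, TGV² attains $\ell^{-15/13}$ and ICTV stays above $\ell^{-8/7}$. All bounds hold with high probability and up to logarithmic factors.

## 1. Introduction

In this paper we study how far apart the two standard second-order extensions of total variation denoising can be when their weights are chosen optimally. Given a noisy image $f$, both compute

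$$u_{\alpha,\beta}=\arg\min_u\ \tfrac12\|u-f\|^2+R(u),\qquad R(u)=\min_{w\in W}\ \alpha\|Du-w\|_1+\beta\|Ew\|_1,\tag{1.1}$$

where $E$ is the symmetrised gradient. The choice $W=\{0\}$ gives total variation (TV) [15]. If $W$ is the space of gradient fields, one obtains the ICTV model of Chambolle and Lions [6]. If $W$ contains all vector fields, one obtains the TGV² model of Bredies, Kunisch and Pock [2].

A fair comparison needs a rule for the weights. De los Reyes, Schönlieb and Valkonen [9, 10] provide one through bilevel learning: given the clean image $f_0$, minimise a cost such as $\|u_{\alpha,\beta}-f_0\|^2$ over $(\alpha,\beta)$. On 200 photographs they found, unexpectedly, that learned ICTV is on average slightly better than learned TGV², although TGV² tends to win on images with large smooth areas [9]. They suggested that the additional freedom in $w$ might make TGV² overfit the noise.

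This raises a question: *is the ratio of the two learned errors bounded?* There are reasons to think so. The models coincide on an interval, and the mean PSNR differences in [9] are below 0.1 dB. Moreover, as we show, the two functionals never differ by more than an absolute factor.

We prove that the ratio is unbounded in both directions, and that it grows like a power of the resolution. ICTV wins on an image in which an edge runs along part of a crease of the shading. There TGV² can move that part of the crease sideways and lower the jump at almost no cost, using a field $w$ that is not a gradient. The additional freedom is thus harmful, as suspected in [9], but in our example it acts by removing contrast from the clean image. TGV² wins on an image in which the height of an edge varies along the edge.

Let us place this among earlier results. The two models are compared structurally and numerically in [1, 2, 17], and Brinkmann, Burger and Grah [4] interpolate between them by penalising $\operatorname{curl}w$. Exact one-dimensional solutions are computed in [13], and extreme weights are studied in [14]. The equivalence of TGV² with the BV norm for fixed weights is due to Bredies and Valkonen [3]. Loss of contrast under TV is classical [18].

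On the statistical side, TV denoising attains, up to logarithms, the minimax error $\ell^{-1}$ over images of bounded variation [11, 16]. Chatterjee and Goswami [7] obtain the faster rate $\ell^{-3/2}$ for ideally constrained anisotropic TV on images that are constant on a few rectangles; see also [12, 19]. These results concern a single regulariser. We know of no earlier separation of the rates of ICTV and TGV².

Our upper bounds use approximate source conditions, in the tradition of Burger and Osher [5]. Splitting off a low-dimensional part of the noise is an idea from [8, 12], and recursive partitions are used in [7]. The main difficulty in the lower bounds is that they must hold for all weights at once, because learned weights depend on the noise.

**Outline of the paper.** Section 2 states the problem, proves the equivalence of the regularisers and formulates the separation theorem. Section 3 collects basic estimates. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

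## 2. Problem statement and main results

### 2.1. Formal statement

Let $\ell$ be a power of two and $G=\{1-\ell/2,\dots,\ell/2\}^2$. The pixel $(i,j)$ lies in column $i$ and row $j$. Let $D=(D_1,D_2)$ be the forward difference gradient with unit step, and $D^*$ its adjoint. The component $w_k$ of a vector field is defined wherever $D_k$ is. We set

$$E_{11}w=w_1(i,j)-w_1(i-1,j),\quad E_{22}w=w_2(i,j)-w_2(i,j-1),\quad E_{12}w=\tfrac12(D_2w_1+D_1w_2).$$

Differences that would leave the grid are omitted. Thus $D^2:=ED$ is the usual discrete Hessian.

At each pixel, $|\cdot|$ is the Euclidean or Frobenius norm. Its sum over the pixels is $\|\cdot\|_1$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the unnormalised Euclidean norm and inner product. For a rectangle $B$, the sum $\|\cdot\|_{1,B}$ includes only entries whose stencil lies in $B$.

The data are $f=f_0+n$, where $n$ has independent $N(0,\sigma^2)$ entries and $\sigma>0$ is fixed. For each of the three choices of $W$ in (1.1), the value of the learning problem is

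$$\operatorname{err}_R=\inf_{\alpha,\beta>0}\ \ell^{-2}\|u_{\alpha,\beta}-f_0\|^2 .$$

We take for $f_0$ the samples at $x=(i/\ell,j/\ell)$ of one of the functions

$$f^A(x)=|x_1|+\mathbf 1_{(0,\delta]\times(-\delta/2,\delta/2]}(x),\qquad f^B(x)=\mathbf 1_{\{x_1>1/4\}}\Big(1+\max\{-\tfrac18,\min\{x_2,\tfrac18\}\}\Big).$$

Here $\delta\le1/16$ is an absolute constant, a power of two fixed in Section 4.2. Image A is a bright square with one side on the floor of a valley. Image B has one straight edge of varying height.

Throughout, $\ell$ is large. Constants in $\lesssim$ and $O(\cdot)$, and the convergence in $o(\cdot)$, may depend on $\sigma$ and $\delta$ but not on the weights or the noise sample.

### 2.2. Equivalence of the regularisers

In this subsection all constants are absolute. We start with a Poincaré inequality.

**Lemma 2.1.** *Let $B$ be a rectangle of $b_1\times b_2$ pixels, and let $\Pi_B$ be the orthogonal projection onto the span of $1,i,j,ij$ on $B$. Then $\|\Pi_Bu\|_{1,B}\lesssim\|u\|_{1,B}$, and for all $u,w$,*

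$$\|u-\Pi_Bu\|_{1,B}\lesssim\sum_{k=1,2}b_k\big(\|D_ku-w_k\|_{1,B}+b_k\|E_{kk}w\|_{1,B}\big).$$

*Proof.* Write $\Pi_B=P_1P_2$, where $P_k$ projects onto affine functions of the $k$-th variable. The kernel of $P_k$ is $O(1/b_k)$, so $P_k$ is bounded in the 1-norm.

On one row, the 1-distance of $D_1u$ from a constant is at most $\sum|D_1u-w_1|+b_1\sum|E_{11}w|$. The same quantity therefore bounds the uniform distance of $u$ from an affine function on that row. This estimates $(I-P_1)u$, and columns are treated alike. Finally, $I-P_1P_2=(I-P_1)+P_1(I-P_2)$. ∎

**Theorem 2.1.** *There is an absolute constant $C$ such that, for all $\ell,\alpha,\beta$ and $u$,*
$$\mathrm{TGV}^2_{\alpha,\beta}(u)\le\mathrm{ICTV}_{\alpha,\beta}(u)\le C\,\mathrm{TGV}^2_{\alpha,\beta}(u).$$

*Proof.* The first inequality is immediate. Let $w$ be optimal for TGV², and put $m=Du-w$ and $t=\beta/\alpha$. We need $v$ with
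$$\|D(u-v)\|_1+t\|D^2v\|_1\lesssim\|m\|_1+t\|Ew\|_1.\tag{2.1}$$
If $t\le16$, take $v=u$.

For a square $B$ of side $b$, let $X_B=\|m\|_{1,B}+b\|Ew\|_{1,B}$. We claim that some affine $\pi_B$ satisfies
$$b^{-1}\|u-\pi_B\|_{1,B}+\|D(u-\pi_B)\|_{1,B}\lesssim X_B.\tag{2.2}$$

First consider $\pi=\Pi_Bu$. Lemma 2.1 bounds the first term. On row $j$, the function $D_1(u-\pi)$ is within 1-distance $X_j$ of a constant $c_j$, where $\sum_jX_j\le X_B$. It follows that $b^2|c_j|\lesssim\sum_i|u-\pi|+bX_j$. Summing over rows, and doing the same for columns, bounds the second term.

In particular, $\|w-D\pi\|_{1,B}\lesssim X_B$. Let $\kappa=E_{12}D\pi$ be the coefficient of $ij$ in $\pi$. Testing $E_{12}(w-D\pi)$ against a bump of width comparable to $b$ gives $|\kappa|b^2\lesssim X_B/b$. We may therefore remove the mixed term, centred in $B$, from $\pi$. This proves (2.2).

If $t\ge\ell/16$, take $v=\pi_G$. Otherwise cover $G$ by squares of side comparable to $t$, with bounded overlap. Choose a subordinate partition of unity with $|D\varphi_B|\lesssim t^{-1}$ and $|D^2\varphi_B|\lesssim t^{-2}$. We arrange that two squares overlap in a rectangle with sides $\gtrsim t$ whenever their cut-offs have supports within two pixels of each other. For such neighbours, (2.2) gives
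$$|\pi_B-\pi_{B'}|+t|D(\pi_B-\pi_{B'})|\lesssim(X_B+X_{B'})/t\quad\text{on }B.$$
Hence $v=\sum\varphi_B\pi_B$ makes the left side of (2.1) at most $C\sum X_B$, which suffices. ∎

### 2.3. Separation of the learned denoisers

The equivalence does not pass to the learned errors.

**Theorem 2.2.** *For every $\sigma>0$ there is a constant $C$ such that, for all large $\ell$, each of the following holds with probability at least $1-1/\ell$.*

*(A) For image A,*
$$C^{-1}\ell^{-6/5}\le\operatorname{err}_{\mathrm{ICTV}}\le C\ell^{-6/5}\log^3\ell,\qquad \min\{\operatorname{err}_{\mathrm{TGV}^2},\operatorname{err}_{\mathrm{TV}}\}\ge\frac{\ell^{-8/7}}{\log^2\ell}.$$

*(B) For image B,*
$$\operatorname{err}_{\mathrm{TGV}^2}\le C\ell^{-15/13}\log^3\ell,\qquad \min\{\operatorname{err}_{\mathrm{ICTV}},\operatorname{err}_{\mathrm{TV}}\}\ge\frac{\ell^{-8/7}}{\log^2\ell}.$$

**Remark 2.1.**

- Up to logarithms, ICTV wins by a factor of at least $\ell^{2/35}$ on image A, and TGV² wins by at least $\ell^{1/91}$ on image B. In both cases the PSNR gap tends to infinity.
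- The upper bounds use deterministic weights, and the lower bounds hold for all weights simultaneously. The same rates therefore hold for batch learning from a fixed number of noisy copies.

## 3. Basic estimates

Put $a=\delta\ell$. Let $i_0=0$ for image A and $i_0=\ell/4$ for image B. In the rows $|j|<a/2$ we have $D_1f_0(i_0,j)\ge7/8$, and $f_0$ vanishes on column $i_0$.

Split $Df_0=m_0+w_0$ into edges and shading:

- For image A, let $w_0=D(|i|/\ell)$, so that $m_0$ is the gradient of the indicator of the square.
- For image B, let $m_0=(D_1f_0,0)$ and $w_0=(0,D_2f_0)$.

In both cases $\|m_0\|_1\lesssim\ell$, $|w_0|\le1/\ell$ and $\|Ew_0\|_1\lesssim1$.

Let $(\hat u,\hat w)$ solve (1.1), and write
$$h=\hat u-f_0,\qquad\hat m=D\hat u-\hat w,\qquad V=\|E\hat w\|_1,\qquad t=\beta/\alpha.$$
Since $n-h\in\partial R(\hat u)$, every image $g$ satisfies
$$R(\hat u)+\|h\|^2\le R(f_0+g)+\langle n,h-g\rangle+\langle h,g\rangle.\tag{3.1}$$
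Minimality in $u$ for fixed $\hat w$ gives a field $\hat p$ with
$$n-h=D^*\hat p,\qquad|\hat p|\le\alpha,\qquad\hat p=\alpha\hat m/|\hat m|\ \text{ where }\hat m\ne0.\tag{3.2}$$
Comparing $\hat w$ with $0$ gives
$$\|\hat m\|_1+tV\le\|D\hat u\|_1\lesssim\ell(1+\|h\|).\tag{3.3}$$

### 3.1. Traces

Define $|w|_*=\sum_j\max_i|w_1(i,j)|+\sum_i\max_j|w_2(i,j)|$.

**Lemma 3.1.** *We have*
$$|\hat w|_*\lesssim1+V+\ell^{-1}\|\hat m\|_1+\ell^{-1/2}\|h\|\lesssim1+V+\|h\|,\tag{3.4}$$
$$\sum_{|j|\le\ell/8}|\hat w(i_0,j)|\lesssim1+V+\|h\|.\tag{3.5}$$

*Proof.* On a row, $\max|\hat w_1|$ is at most $\sum|E_{11}\hat w|$ plus the modulus of the mean of $\hat w_1=D_1f_0+D_1h-\hat m_1$. The first two terms of this mean telescope. Summing over rows, and likewise over columns, gives the first bound in (3.4). The second follows from (3.3).

For (3.5), put $y(i,j)=\hat w_1(i-1,j)+\hat w_2(i,j)$. Then
$$y(i+1,j+1)-y(i,j)=(E_{11}\hat w+2E_{12}\hat w)(i,j)+E_{22}\hat w(i+1,j+1).$$
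Averaging along diagonals of length $\ell/8$ gives $\sum_{|j|\le\ell/8}|y(i_0,j)|\lesssim V+\|\hat w\|_1/\ell\le V+|\hat w|_*$. The terms involving $\hat w_1$ are bounded by $|\hat w|_*$ directly. ∎

### 3.2. The noise

**Lemma 3.2.** *There is $\Lambda\asymp\log^{3/2}\ell$ such that the following holds with probability at least $1-\ell^{-2}$. Let $\mathcal P$ be any partition of $G$ into rectangles, called cells, whose sides $b_1,b_2$ are powers of two. Then, for all $u,w$,*
$$|\langle n,u\rangle|\le\Lambda|\mathcal P|^{1/2}\|u\|+\Lambda\sum_{B\in\mathcal P}\sum_{k=1,2}\frac{b_k}{\sqrt{b_1b_2}}\big(\|D_ku-w_k\|_{1,B}+b_k\|E_{kk}w\|_{1,B}\big).$$

*Proof.* By a union bound, with the stated probability $\|\Pi_Bn\|\le\Lambda_0:=C\sigma\sqrt{\log\ell}$ for all rectangles $B\subset G$.

Refine $\mathcal P$ repeatedly, halving every side longer than one pixel. Let $\Pi_s$ be the cellwise projection after $s$ steps. Then $u=\Pi_0u+\sum_s\Pi_{s+1}(u-\Pi_su)$, with at most $\log_2\ell$ terms in the sum. The first term contributes at most $\Lambda_0|\mathcal P|^{1/2}\|u\|$.

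A function $\pi$ in the range of $\Pi_B$ satisfies $\|\pi\|\lesssim|B|^{-1/2}\|\pi\|_1$. A cell $B'$ of generation $s$ therefore contributes at most $C\Lambda_0|B'|^{-1/2}\|u-\Pi_{B'}u\|_{1,B'}$, which we estimate by Lemma 2.1. If its side $b'_k$ equals $1$, the $k$-th term is absent. Otherwise $b_k'/\sqrt{b_1'b_2'}\le b_k/\sqrt{b_1b_2}$, where $b_1,b_2$ are the sides of its ancestor in $\mathcal P$. Summing over generations finishes the proof. ∎

From now on we work on this event. Squares of side about $\ell^{1/2}$ give
$$|\langle n,u\rangle|\lesssim\Lambda\big(\ell^{1/2}\|u\|+\|Du-w\|_1+\ell^{1/2}\|Ew\|_1\big).\tag{3.6}$$
The single cell $G$, with $w=0$, gives
$$|\langle n,g\rangle|\lesssim\Lambda\ell\quad\text{whenever }\|g\|+\|Dg\|_1\lesssim\ell.\tag{3.7}$$

## 4. Dual certificates and upper bounds

### 4.1. A sufficient condition

Let $L\in[\ell^{1/10},\ell^{1/5}]$ be a power of two, and put $\alpha_0=L^2$ and $T=\ell/L$. Note that $\alpha_0^2\le T$. A cell may be labelled *tall* if $b_2=Lb_1$, or if $b_1=1$ and $b_2\le L$. *Wide* cells are defined symmetrically.

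**Lemma 4.1.** *Suppose that $w_0\in W$, and that a vector field $p$, a symmetric tensor field $q$, a number $\beta_0$ and a partition $\mathcal P$ have the following properties.*

1. *$\langle p,w\rangle=\langle q,Ew\rangle$ for all $w\in W$. Moreover, $|q|\le\beta_0$ and $\beta_0\|Ew_0\|_1-\langle q,Ew_0\rangle\lesssim T$.*
2. *$|p|\lesssim\alpha_0$ and $\|D^*p\|^2\lesssim T\log\ell$.*
3. *There are $O(T)$ cells, each labelled tall or wide, with shorter side at most $\ell^{1/2}$. No cell contains the stencil of a nonzero component of $m_0$.*
4. *Apart from $O(1)$ exceptional pixels, each of which is a cell, we have $|p_1|+|p_2|\le\alpha_0$, with $|p_2|\le\alpha_0/2$ on tall cells and $|p_1|\le\alpha_0/2$ on wide cells, and $p=\alpha_0m_0/|m_0|$ wherever $m_0\ne0$.*

*Then, for a sufficiently large constant $K$, the weights $\alpha=\alpha_0+2\Lambda L^{-1/2}$ and $\beta=\beta_0+K\Lambda T$ give $\|h\|^2\lesssim\Lambda^2T$.*

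*Proof.* Put $w=\hat w-w_0\in W$, so that $\hat m=m_0+Dh-w$. Since $\ell^{1/2}L^{3/2}\le T$, Lemma 3.2 gives
$$\langle n,h\rangle\le C\Lambda T^{1/2}\|h\|+\langle z,Dh-w\rangle+C\Lambda T(1+V).\tag{4.1}$$
Here $z$ is a field that vanishes on differences between distinct cells. On tall cells $|z_1|\le\Lambda L^{-1/2}$ and $|z_2|\le Z:=\Lambda L^{1/2}$, and on wide cells the components are exchanged. By property 3, $z\cdot m_0=0$ at every pixel. Hence $\langle z,Dh-w\rangle=\langle z,\hat m\rangle$.

Let $\tilde p=0$ at the exceptional pixels. Let $\tilde p=(\alpha-\Lambda^2/L)m_0/|m_0|$ at the other pixels with $m_0\neq0$, and $\tilde p=p$ elsewhere. We claim that $|\tilde p+z|\le\alpha$.

At an exceptional pixel $z=0$. At an edge pixel, $|\tilde p+z|^2\le(\alpha-\Lambda^2/L)^2+Z^2\le\alpha^2$. At any other pixel of a tall cell, with $\alpha_1=\alpha_0+\Lambda L^{-1/2}$,
$$|p+z|^2\le(\alpha_1-|p_2|)^2+(|p_2|+Z)^2\le\alpha_1^2+Z^2\le\alpha^2,$$
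because $|p_2|+Z\le\alpha_1$ and $\Lambda\le L^{1/2}$. Wide cells are symmetric, so the claim holds.

With $r=\tilde p-p$, property 1 now yields
$$\begin{aligned}R(\hat u)&\ge\langle\tilde p+z,\hat m\rangle+\langle q,E\hat w\rangle+K\Lambda TV\\&=\langle\tilde p,m_0\rangle+\langle q,Ew_0\rangle+\langle D^*\tilde p,h\rangle-\langle r,w\rangle+\langle z,\hat m\rangle+K\Lambda TV.\end{aligned}$$
On the other hand,
$$R(f_0)\le\alpha\|m_0\|_1+\beta\|Ew_0\|_1\le\langle\tilde p,m_0\rangle+\langle q,Ew_0\rangle+C\Lambda^2T.$$

We have $\|r\|^2\lesssim\Lambda^2\ell/L+\alpha_0^2$, so $\|D^*\tilde p\|\lesssim\Lambda T^{1/2}$. Each row of $r_1$ and each column of $r_2$ has $O(1)$ nonzero entries. By (3.4), $|\langle r,w\rangle|\lesssim T^{1/2}(1+V+\|h\|)$.

Insert these bounds and (4.1) into (3.1) with $g=0$. The terms $\langle z,\hat m\rangle$ cancel, and for large $K$ the terms in $V$ can be dropped. What remains is $\|h\|^2\lesssim\Lambda^2T+\Lambda T^{1/2}\|h\|$. ∎

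For TGV², property 1 forces $p=E^*q$. For ICTV it only requires $D^*p=D^*E^*q$. The next construction uses this freedom.

### 4.2. ICTV on image A

Let $L$ be the largest power of two not exceeding $\ell^{1/5}$.

**The field near the square.** Identify the pixel $(i,j)$ with $(i-1,i]\times(j-1,j]$, so that the square becomes $S=[0,a]\times[-a/2,a/2]$. Let $d_1$, $d_2$ and $\rho$ be the distances to its vertical sides, horizontal sides and corners. Then $\rho/\sqrt2\le\max\{d_1,d_2\}\le\rho$.

Let $\Phi$ equal $1$ on $[0,\frac14]$, vanish on $[\frac12,\infty]$ and be affine in between. Define
$$p^S_1=\alpha_0\operatorname{sgn}(a/2-x_1)\,\Phi(d_1/d_2),\qquad p^S_2=-\alpha_0\operatorname{sgn}(x_2)\,\Phi(d_2/d_1),$$
and sample these at $(i,j-\frac12)$ and $(i-\frac12,j)$ respectively. Both are supported within distance $a/2$ of $S$, and each vanishes near the line where its sign factor changes. Their gradients are $O(\alpha_0/\rho)$, so their squared differences sum to $O(\alpha_0^2\log\ell)$.

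**The partition.** Take the maximal dyadic squares whose side is at most $L\ell^{1/2}$ and at most $1/20$ of their distance to the corners. There are $O(\ell/L^2+\log\ell)$ of them. The $O(1)$ uncovered pixels are the exceptional cells.

No such square straddles a side of $S$. Nor can its closure meet the supports of both $p_1^S$ and $p_2^S$, since the 2-Lipschitz function $d_2-d_1$ is at least $\rho/3$ on the first and at most $-\rho/3$ on the second. Cut each square, of side $b$, into $\min\{b,L\}$ equal strips. Make them wide if its closure meets the support of $p_2^S$, and tall otherwise. Property 3 holds.

**The crease.** Let
$$Q(i)=\frac{\alpha_0}4\int_{|i|}^\infty\min\Big\{1,\frac xa,\frac{(\ell/8+a-x)_+}a\Big\}dx,\qquad P(i)=Q(i)-Q(i+1).$$
Put $\beta_1=Q(0)=\alpha_0\ell/32$ and $\mu(i)=\min\{|i|,a\}$. Then $|P|\le\alpha_0/4$ and
$$\beta_1^2-Q^2\ge\beta_1(\beta_1-Q)\ge\frac{\alpha_0^2\mu^2}{256\,\delta}.\tag{4.2}$$

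Let $\bar p(i)$ be the mean of $p_1^S$ over column $i$. Let $\kappa(j)=(1-4\delta)^{-1}\mathbf 1_{\{|j-1/2|>2a\}}$, which has mean one. Set
$$p_1=p_1^S+\kappa(j)\big(P(i)-\bar p(i)\big),\qquad p_2=p_2^S.$$
Where $\kappa\ne0$ we have $p^S=0$ and $|p_1|\le\alpha_0/2$. Property 4 follows. Property 2 holds because $P$ has differences $O(\alpha_0/a)$, and those of $\bar p$ are controlled by those of $p_1^S$ through Jensen's inequality.

**The tensor field.** Put $y=p_1-P=p_1^S+(\kappa-1)P-\kappa\bar p$. Both $y$ and $p_2$ have zero column sums, the latter because it is odd in $j$. We claim that, *with constants independent of $\delta$*,
$$\sum_j|y(0,j)|\lesssim\alpha_0a,\qquad\sum_j\big(|y(i,j)-y(0,j)|+|p_2(i,j)|\big)\lesssim\alpha_0(\mu(i)+1).\tag{4.3}$$
Indeed, $p^S$ occupies $O(a)$ rows. For $|i|\le a/8$, both $p_1^S(i,j)-p_1^S(0,j)$ and $p_2^S(i,j)$ vanish unless $j$ is within $4|i|+1$ of $\pm a/2$. This also controls the term $\kappa\bar p$. Finally, $\sum_j|\kappa-1|=8a$ and $|P(i)-P(0)|\lesssim\alpha_0\mu(i)/a$.

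Let $\theta(i)=1-(2i/\ell)^2$ and $y_0(j)=y(0,j)$. For any $v$,
$$\langle p,Dv\rangle=\langle P,D_1v\rangle+\langle y-\theta y_0,D_1v\rangle+\langle p_2,D_2v\rangle+\langle\theta y_0,D_1v\rangle.$$
The first term equals $\langle Q,E_{11}Dv\rangle$. Summation by parts in $j$ turns the next two into pairings with $E_{12}Dv$ and $E_{22}Dv$. Their coefficients are $O(\alpha_0(\mu+1))$, by (4.3) and $a(1-\theta)\lesssim\mu$.

Since $\theta(\pm\ell/2)=0$, the last term equals
$$\sum_i\big(\theta(i-1)-\theta(i)\big)\sum_jy_0(j)v(i,j).$$
The sequence $y_0$ has zero sum and is symmetric under $j\mapsto1-j$, so it annihilates affine functions. Two summations by parts in $j$ give a pairing with $E_{22}Dv$. Its coefficients are $O\big((|i|+1)\ell^{-2}\cdot\alpha_0a\ell\big)=O(\alpha_0(\mu+1))$.

We have found $q$ with $\langle p,Dv\rangle=\langle q,D^2v\rangle$ for all $v$, with $q_{11}=Q$, and with
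$$|q|^2\le Q^2+C_0\alpha_0^2(\mu^2+1)$$
for an absolute constant $C_0$. Fix $\delta\le1/(256C_0)$. By (4.2), $|q|\le\beta_0:=\beta_1+C_0^{1/2}\alpha_0$.

The only nonzero entries of $Ew_0$ are $E_{11}w_0=2/\ell$ on column $0$. Hence $\beta_0\|Ew_0\|_1-\langle q,Ew_0\rangle=O(\alpha_0)$, and property 1 holds. Lemma 4.1 gives $\|h\|^2\lesssim\ell^{4/5}\log^3\ell$, which is the upper bound in (A).

### 4.3. TGV² on image B

Let $L$ be the largest power of two not exceeding $\ell^{2/13}$. Use congruent tall cells of width about $\ell^{1/2}$, so that property 3 holds. Put
$$t_0=L^5,\quad\tau=t_0/256,\quad\beta_1=\alpha_0t_0,\quad k=i-i_0,\quad\mu(k)=\min\{|k|/\tau,1\}.$$
With $H=1-\mu$, define
$$\gamma(k)=H(k)-\tfrac12H(k-2\tau)-\tfrac12H(k+2\tau),\qquad\Gamma(k)=-\sum_{k'<k}\gamma(k').$$
Then $\gamma(0)=1$ and $|\gamma|\le1-\mu/2$. The sequence $\Gamma$ is supported in $|k|\le3\tau$, and $\Gamma^2\le(|k|+\frac12)^2\le2k(k+1)+3$.

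For $k\ge0$ let
$$\varphi(k)=\varphi(-1-k)=\Big(1-\frac1{8t_0}\sum_{k'=0}^k\mu(k')\Big)_+.$$
This sequence is supported in $|k|\le9t_0$ and satisfies
$$|\varphi(k-1)-\varphi(k)|\le\frac{\mu(k)}{8t_0},\qquad|\varphi-\gamma|\le2\mu,\qquad1-\varphi(k)\ge\frac{k(k+1)}{48\tau t_0}\ \text{ for }|k|\le3\tau.$$

Let $\psi(j),\chi(j)$ be fixed smooth functions of $j/\ell$, bounded by $1$ in modulus and supported in $|j|\le\ell/4$. We require $\psi=1$ on $|j|\le\ell/8$ and $\chi(\mp\ell/8)=\pm1$. Put $e(j)=\beta_1(\psi(j-1)-\psi(j))/\sqrt2$, which is $o(\alpha_0)$, and set
$$q_{11}=(\alpha_0-e)\Gamma,\qquad q_{12}=\beta_1\varphi\psi/\sqrt2,\qquad q_{22}=\beta_1\chi\mathbf 1_{\{k>10t_0\}},\qquad p=E^*q.$$

Then $p_1=\alpha_0\gamma+e(\varphi-\gamma)$. Also $|p_2|\le\alpha_0\mu/8$ for $k\le10t_0$, and $p_2=o(\alpha_0)$ beyond. This gives property 4 with no exceptional pixels.

The horizontal differences of $p_1$ are $O(\alpha_0/t_0)$ on $O(t_0)$ columns and vanish elsewhere. The vertical differences of $p_2$ are $O(\alpha_0/\ell)$. Hence $\|D^*p\|^2\lesssim\alpha_0^2\ell/t_0=T$, which is property 2.

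For $|k|\le3\tau$,
$$|q|^2\le2\alpha_0^2\Gamma^2+\beta_1^2\varphi\le\beta_1^2+6\alpha_0^2+\alpha_0^2k(k+1)\big(4-\tfrac{256}{48}\big).$$
Elsewhere $|q|\le\beta_1$. We may thus take $\beta_0=\beta_1+3\alpha_0$.

The nonzero entries of $Ew_0$ are $E_{12}w_0=1/(2\ell)$ at $k=0$, $-\ell/8\le j<\ell/8$, and $E_{22}w_0=\pm1/\ell$ at $j=\mp\ell/8$, $k\ge1$. At all but $O(t_0)$ of these pixels, $q:Ew_0=\beta_1|Ew_0|$. The defect in property 1 is therefore $O(\alpha_0+L^{12}/\ell)=O(T)$. Lemma 4.1 gives $\|h\|^2\lesssim\ell^{11/13}\log^3\ell$, which is the upper bound in (B).

## 5. Lower bounds for all weights

Put $M=\log^2\ell$, so that $\Lambda=o(M)$. For TV the weight $\beta$ plays no role, and we set $\beta=\ell(1+\alpha)$.

### 5.1. A small error requires large weights

**Lemma 5.1.** *With probability at least $1-1/\ell$, the conclusion of Lemma 3.2 and the following statement both hold. For each of the three regularisers, all weights and all $T\in[\ell^{3/4},\ell^{6/7}]$, the bound $\|h\|^2\le T$ implies*
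$$\alpha\gtrsim(\ell/T)^2,\qquad\min\{t,\ell\}\gtrsim\alpha^2\ell/T,\qquad R(\hat u)\lesssim\alpha\ell.$$

*Proof.* We use three further events. None depends on the weights. By Hoeffding's inequality, each fails with probability exponentially small in a power of $\ell$.

*Step 1: $\beta\gtrsim\ell^{4/7}$.* For TV this holds by convention. Otherwise tile $G$ by squares $B$ of side $b\approx c\ell^{4/7}$. On each take a smooth bump $0\le\varphi_B\le1$ with $\|\varphi_B\|\asymp b$ and $\|D^2\varphi_B\|_1\lesssim1$.

The first event is that $|\langle n,\varphi_B\rangle|\ge\sigma\|\varphi_B\|$ for at least a quarter of the squares. For $\varphi=\sum\operatorname{sgn}\langle n,\varphi_B\rangle\,\varphi_B$ we then have
$$\ell^2/b\lesssim\langle n,\varphi\rangle\le R(\varphi)+\|h\|\|\varphi\|\lesssim\beta\ell^2/b^2+\ell^{10/7}.$$
For small $c$ this gives $\beta\gtrsim b$.

*Step 2: the case $\alpha\ge M$.* Let $\alpha'=\min\{\alpha,\beta\}\ge M$, so that $R(f_0)\lesssim\alpha'\ell$. Apply (3.6) to $h$, with $w$ optimal for $R(h)$. By Step 1, $|\langle n,h\rangle|\le o(\ell)+o(1)\big(R(\hat u)+R(f_0)\big)$. Then (3.1) with $g=0$ gives
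$$R(\hat u)\lesssim\alpha'\ell,\qquad\langle n,h\rangle=o(\alpha'\ell).$$

Conversely, $|E_{11}D\hat u(i_0,j)|\ge1/2$ in all but $O(T)$ of the rows $|j|<a/2$. Since $D\hat u=\hat m+\hat w$, it follows that $R(\hat u)\gtrsim\alpha'\ell$.

Let $b=K(1+t)$ with $K$ a large constant. If $b\le\ell$, let $f_0+g$ be a mollification at scale $b$ of $f_0$, extended by its defining formula. Then $R(f_0+g)\lesssim\beta\ell/b\le\alpha'\ell/K$ and $\|g\|^2\lesssim\ell b$. If $b>\ell$, which includes TV, take $g=-f_0$.

In both cases $\langle n,g\rangle=o(\alpha'\ell)$ by (3.7). For large $K$, (3.1) therefore gives
$$\alpha'\ell\lesssim\|h\|\|g\|\lesssim\big(T\ell\min\{1+t,\ell\}\big)^{1/2}.$$
In particular $\alpha'\lesssim T^{1/2}=o(\beta)$, so $\alpha'=\alpha$. This proves the last two assertions when $\alpha\ge M$. It also gives $V\lesssim\ell/t\lesssim T/\alpha^2$.

If instead $\alpha<M$, then (3.3) and Step 1 give $V\lesssim M\ell^{6/7}$. By (3.5),
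$$X:=\sum_{|j|\le\ell/8}|\hat w(i_0,j)|\lesssim\begin{cases}T/\alpha,&\alpha\ge M,\\ M\ell^{6/7},&\alpha<M.\end{cases}\tag{5.1}$$

*Step 3: noise survives along the edge.* By (3.2), $|n-h|\le4\alpha$ at every pixel. The second event is that $|n|\ge4K'+1$ on a fixed positive fraction of $G$, where $K'$ is a large constant. Since $T=o(\ell^2)$, it forces $\alpha>K'$.

Let $N=\lceil\alpha^{1/2}\rceil$. It is large, and $N\le\ell^{1/4}$ by Step 2. Choose $\asymp\ell/N$ disjoint blocks of $3N$ consecutive rows in $|j|<a/2$, depending only on $N$. Number the rows of a block $1,\dots,3N$, and call the block *drifting* if
$$\Big|\sum_{j=1}^kn(i_0,j)-6kN^{-1/2}\Big|\le N^{1/2}\quad\text{for all }k\le3N.$$
By Donsker's theorem, the probability of this is bounded below for large $N$. The third event is that, for every such $N\le\ell^{1/4}$, the number of drifting blocks is $\gtrsim\ell/N$.

We claim that, with $\eta=1/20$, no drifting block satisfies both
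$$\sum_j\big(h(i_0,j)^2+h(i_0+1,j)^2\big)\le\eta^2\quad\text{and}\quad\sum_j|\hat w(i_0,j)|\le\eta N^{-1/2}.\tag{5.2}$$

Suppose that one does. On column $i_0$, for $1\le j<3N$, we have $\hat m_1\ge1/2$ and $|\hat m_2|\le3\eta$. Put $y_j=\hat p_2(i_0,j)$ and $\nu_j=(n-h)(i_0,j)$. By (3.2), $|y_j|\le\alpha/2$ and $\hat p_1(i_0,j)\ge\alpha-y_j^2/\alpha$. Moreover,
$$\nu_j=\hat p_1(i_0-1,j)-\hat p_1(i_0,j)+y_{j-1}-y_j.$$
Hence $y_{j-1}\ge F(y_j)+\nu_j$, where $F(y)=y-y^2/\alpha$ is increasing on $(-\infty,\alpha/2]$. Note also that $\nu_{j+1}+\dots+\nu_k$ is within $3N^{1/2}$ of $6(k-j)N^{-1/2}$.

Assume that $y_k\ge-N^{1/2}$ for some $2N\le k<3N$. For $j\le k$ define
$$z_j=-N^{1/2}+\sum_{j<j'\le k}(\nu_{j'}-N^{-1/2}).$$
Then $|z_j|\le19N^{1/2}$, so $z_j^2/\alpha\le N^{-1/2}$ and $z_{j-1}\le F(z_j)+\nu_j$. Backward induction gives $y_j\ge z_j$. In particular, $y_j\ge N^{1/2}$ for $1\le j\le N$.

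Whether or not such a $k$ exists, there are thus $N$ consecutive rows on which $y_j$ has constant sign and $|y_j|\ge N^{1/2}$. On these rows,
$$D_2h-\hat w_2=\hat m_2=|\hat m|y_j/\alpha$$
has constant sign and modulus at least $N^{-3/2}/2$. Values of $h(i_0,\cdot)$ in this run that are at least $N/2$ rows apart therefore differ by at least $(\frac14-\eta)N^{-1/2}$. Summing over $\lfloor N/2\rfloor$ disjoint pairs gives $\sum_jh(i_0,j)^2\ge1/150>\eta^2$. This contradicts (5.2) and proves the claim.

Counting the drifting blocks, we obtain $\ell/N\lesssim T+N^{1/2}X$. By (5.1), this is impossible for $\alpha<M$. For $\alpha\ge M$ it gives $\ell/\alpha^{1/2}\lesssim T$, the first assertion. ∎

The first two assertions imply $(\ell/T)^4\lesssim\alpha^2\lesssim T$. Taking $T=\max\{\|h\|^2,\ell^{3/4}\}$, we conclude that $\|h\|^2\gtrsim\ell^{4/5}$ for all weights. This is the lower bound for ICTV in (A).

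### 5.2. Large weights cause a loss of contrast

Lemma 5.1 treats the three regularisers alike. The next lemma distinguishes them, and it does not involve the noise. Put $d=\lfloor\ell^{5/7}\rfloor$ and $s=\lfloor\ell^{2/3}\rfloor$.

**Lemma 5.2.** *Let $R$ be TGV² or TV for image A, and ICTV or TV for image B. If $t\ge d$, there are a number $U$, a vector field $p=p^\circ+r$ and an image $g$ such that*

1. *$|p|\le\alpha$, $\|D^*p\|^2\lesssim\alpha^2\ell/s$ and $\langle p,Df_0\rangle\ge U-o(\alpha d)$;*
2. *$\langle p^\circ,w\rangle\le(\beta-M\alpha s)\|Ew\|_1$ and $|\langle r,w\rangle|\lesssim\alpha s|w|_*$ for all $w\in W$;*
3. *$\|g\|^2\lesssim d^3/\ell$, $\|Dg\|_1\lesssim\ell$ and $R(f_0+g)\le U-c\alpha d$, for a constant $c>0$.*

*Proof.* Let $H(k)=(1-|k|/s)_+$.

**Image A: the field.** Put $U=4a\alpha+\min\{2\beta,\alpha\ell\}$ and $t^\circ=\min\{t,\ell/2\}-Ms$. In the rows with $\big||j|-a/2\big|>s$, let
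$$p_1^\circ=\alpha\operatorname{sgn}(i)\min\{1,|i|/s,(t^\circ-|i|)_+/s\}.$$
All other entries of $p^\circ$ are zero. Each row of $p_1^\circ$ has sum zero and partial sums bounded by $\alpha t^\circ$. Summation by parts gives the first bound in 2.

Let
$$\begin{aligned}r_1&=H(i)(\alpha-p_1^\circ)-H(i-a)(\alpha+p_1^\circ)&&\text{for }|j|<a/2-s,\\ r_2&=\alpha H(j+a/2)-\alpha H(j-a/2)&&\text{for }1\le i\le a,\end{aligned}$$
with all other entries zero. The second bound in 2 is clear.

The components of $p$ have disjoint supports and are bounded by $\alpha$. Each row of $p_1$ and each column of $p_2$ has $O(s)$ nonzero differences, of size $O(\alpha/s)$. Finally,
$$\langle p,m_0\rangle\ge4a\alpha-O(\alpha s),\qquad\langle p,w_0\rangle\ge2\alpha t^\circ-O(\alpha s).$$
Since $Ms=o(d)$, this proves 1.

**Image A: the competitor.** If $2\beta\ge\alpha\ell$, which includes TV, we fill in the valley by $g=(d-|i|)_+/\ell$. Then $\|D(f_0+g)\|_1\le4a+\ell-2d$, and 3 holds with $w=0$.

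If $2\beta<\alpha\ell$, we move part of the crease off the edge. Let $\psi(j)=(1-(4j/a)^2)_+^2$. Let $\lambda(i)=2(i+d+1)/(d\ell)$ for $-d\le i\le-1$, and $\lambda(i)=0$ otherwise. Define
$$g=\mathbf 1_{\{i\le0\}}\,\psi(j)\sum_{i'<i}\lambda(i'),\qquad w=w_0+(\psi\lambda,0).$$
This $w$ is admissible for TGV², but it is not a gradient. We have
$$D(f_0+g)-w=m_0+\Big(-\frac{d+1}\ell\,\psi\mathbf 1_{\{i=0\}},\ D_2g\Big).$$
Since $\sum_j\psi\asymp\ell$ and $\|D_2g\|_1\lesssim d^2/\ell$, this field has 1-norm at most $4a-cd$.

The entry $E_{11}w$ equals $2\psi/(d\ell)$ for $-d\le i\le-1$, equals $2(1-\psi)/\ell$ at $i=0$, and vanishes elsewhere. Its 1-norm is still $2$. Also $E_{22}w=0$ and $E_{12}w=\lambda D_2\psi/2$.

Because $\sqrt\psi$ is $O(1/\ell)$-Lipschitz, $(E_{12}w)^2\lesssim\psi\ell^{-4}+\ell^{-6}$. On the $d$ columns where $\lambda\ne0$, squaring shows that $|Ew|\le E_{11}w+Cd/\ell^3$. Thus
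$$\beta\|Ew\|_1\le2\beta+C\beta d^2/\ell^2=2\beta+o(\alpha d).$$
As $g=O(d/\ell)$ is supported on $d$ columns, 3 follows.

**Image B: the field.** Put $U=\alpha\|m_0\|_1+\alpha\|w_0\|_1$. For integers between $-\ell/2$ and $\ell/2$, define
$$\rho(k)=\min\{\ell/4-2s,\ \ell/2-k,\ \tfrac23(\ell/2+k)\},\qquad\Psi(i,j)=\alpha\min\{\rho(i),\rho(j)\},$$
and let
$$p^\circ(i,j)=\big(\Psi(i,j)-\Psi(i,j-1),\ \Psi(i-1,j)-\Psi(i,j)\big).$$
Since $\Psi$ vanishes on the boundary, $D^*p^\circ=0$. Hence $\langle p^\circ,w\rangle=0$ for every gradient $w$, which gives the first bound in 2.

To see that $|p^\circ|\le\alpha$, assume by symmetry that $\rho(i)\le\rho(j)$. If $p_1^\circ=0$, use that $\rho$ is 1-Lipschitz. Otherwise $\rho(j-1)<\rho(i)\le\rho(j)$. As $\rho$ increases by at most $2/3$ per step, both components then have modulus at most $2\alpha/3$.

For $|i-i_0|\le s$, the field $p^\circ$ is horizontal and independent of $i$. On the support of $w_0$, apart from $2s$ columns, $p_2^\circ=\alpha$. Setting $r=\big(H(i-i_0)(\alpha-p_1^\circ),0\big)$ therefore gives 1 and the rest of 2.

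**Image B: the competitor.** Let $\psi(j)=(1-16|j|/\ell)_+$ and $k=i-i_0$, and put
$$g=-\mathbf 1_{\{k\ge1\}}\,\psi(j)\,(d+1-k)_+/\ell.$$
In row $j$ the jump drops by $\psi d/\ell$. For $1\le k\le d$, the new horizontal slope $\psi/\ell$ is orthogonal to the existing vertical slope $1/\ell$. The modulus of the gradient there grows by at most $\psi^2/(2\ell)+|D_2g|$. With $w=0$ we obtain
$$R(f_0+g)\le U-\frac{\alpha d}{2\ell}\sum_j\psi(j)+C\frac{\alpha d^2}\ell,$$
which gives 3. ∎

*Completion of the proof of Theorem 2.2.* Let $R$ be as in Lemma 5.2, and suppose that some weights give $\|h\|^2\le T:=\ell^{6/7}/M$. By Lemma 5.1,
$$\alpha\gtrsim M^2\ell^{2/7},\qquad t\ge d,\qquad\|\hat m\|_1\lesssim\ell,\qquad V\lesssim\ell^{2/7}.\tag{5.3}$$
Hence $|\hat w|_*\lesssim1+V$ by (3.4). Parts 1 and 2 of Lemma 5.2 give
$$\begin{aligned}R(\hat u)&\ge\langle p,Df_0+Dh-\hat w\rangle+\beta V\\&\ge U-o(\alpha d)-C\alpha(\ell T/s)^{1/2}+M\alpha sV-C\alpha s(1+V)\ \ge\ U-o(\alpha d),\end{aligned}$$
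since $(\ell T/s)^{1/2}\lesssim\ell^{25/42}=o(d)$.

By (3.6) with $w=\hat w-w_0$, and by (3.7), we have $|\langle n,h-g\rangle|\lesssim\Lambda\ell=o(\alpha d)$. Inequality (3.1) and part 3 of Lemma 5.2 now imply
$$\alpha d\lesssim\|h\|\|g\|\lesssim d\,(Td/\ell)^{1/2}\le d\,\ell^{2/7}.$$
This contradicts (5.3). So $\|h\|^2>\ell^{6/7}/\log^2\ell$ for all weights. ∎

## Conclusion and Outlook

ICTV and TGV² are uniformly equivalent as functionals, yet after optimal tuning each can be worse than the other by a power of the resolution. Noise along an edge forces the same lower bound on $\alpha$ for both. They differ in how much contrast they lose at that weight, and this depends on how the edge meets the shading.

The exponent $6/5$ is exact, but we do not claim that $8/7$ and $15/13$ are. The theorem concerns the unsmoothed models, the least squares cost and grid-aligned edges in the discretisation of Section 2.1. It is asymptotic, so it does not show that these mechanisms account for the differences measured in [9] at $\ell=128$. It remains open how large the gap can be, and whether it persists for curved edges or for the Huberised TV cost of [9].

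## References

1. M. Benning, C. Brune, M. Burger, J. Müller. Higher-order TV methods—enhancement via Bregman iteration. *J. Sci. Comput.* 54 (2013).
2. K. Bredies, K. Kunisch, T. Pock. Total generalized variation. *SIAM J. Imaging Sci.* 3 (2010).
3. K. Bredies, T. Valkonen. Inverse problems with second-order total generalized variation constraints. *Proc. SampTA* (2011).
4. E.-M. Brinkmann, M. Burger, J. S. Grah. Unified models for second-order TV-type regularisation in imaging: a new perspective based on vector operators. arXiv:1802.01895.
5. M. Burger, S. Osher. Convergence rates of convex variational regularization. *Inverse Problems* 20 (2004).
6. A. Chambolle, P.-L. Lions. Image recovery via total variation minimization and related problems. *Numer. Math.* 76 (1997).
7. S. Chatterjee, S. Goswami. New risk bounds for 2D total variation denoising. arXiv:1902.01215.
8. A. S. Dalalyan, M. Hebiri, J. Lederer. On the prediction performance of the Lasso. *Bernoulli* 23 (2017).
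9. J. C. De los Reyes, C.-B. Schönlieb, T. Valkonen. Bilevel parameter learning for higher-order total variation regularisation models. arXiv:1508.07243.
10. J. C. De los Reyes, C.-B. Schönlieb, T. Valkonen. The structure of optimal parameters for image restoration problems. arXiv:1505.01953.
11. J.-C. Hütter, P. Rigollet. Optimal rates for total variation denoising. arXiv:1603.09388.
12. F. Ortelli, S. van de Geer. Adaptive rates for total variation image denoising. arXiv:1911.07231.
13. K. Papafitsoros, K. Bredies. A study of the one dimensional total generalised variation regularisation problem. *Inverse Probl. Imaging* 9 (2015).
14. K. Papafitsoros, T. Valkonen. Asymptotic behaviour of total generalised variation. arXiv:1502.06933.
15. L. I. Rudin, S. Osher, E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D* 60 (1992).
16. V. Sadhanala, Y.-X. Wang, R. J. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. *NeurIPS* (2016).
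17. S. Setzer, G. Steidl, T. Teuber. Infimal convolution regularizations with discrete $\ell_1$-type functionals. *Commun. Math. Sci.* 9 (2011).
18. D. Strong, T. Chan. Edge-preserving and scale-dependent properties of total variation regularization. *Inverse Problems* 19 (2003).
19. T. Zhang. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270.
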